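# Asymptotically optimal control of assemble-to-order systems and supply networks with fixed ordering costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study backlog inventory systems with fixed ordering costs as the demand rate $N$ grows while costs and lead times stay fixed. The model allows any acyclic bill of materials, deterministic lead times and monotone subadditive joint ordering costs. Demand is compound Poisson with finite variance, and inventory costs are linear with nonnegative echelon holding rates. We extend the stochastic program bound of Reiman and Wang from a single time point to a short window, and we convert solutions of the new program into feasible policies. We prove that the optimal cost divided by $\sqrt N$ converges, and that these policies are asymptotically optimal. Under a balance condition their excess cost is $O(N^{1/3})$. The condition holds for assemble-to-order systems in which only components with equal lead times share a fixed cost, and for tree networks with item-specific fixed costs. We work out two examples, single-supplier assemble-to-order systems and joint replenishment.

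*Keywords:* Assemble-to-order (ATO); Multi-echelon inventory; Fixed ordering cost; Stochastic program; Asymptotic optimality

## 1. Introduction

An assemble-to-order (ATO) system stocks components and combines them into products when customers arrive. It carries stock for two reasons. Demand during the lead times is uncertain, and each order has a fixed cost, so it pays to order in lots. The two reasons interact: the delivery dates of one component determine when its complements are useful, and how it should be rationed among products. The same interaction arises in serial, distribution and multi-level production systems.

Without fixed costs, optimal policies are known for serial systems (Clark and Scarf [4]) and single-product assembly systems (Rosling [17]). For ATO systems with several products and one lead time, Doğru et al. [6] bound the optimal cost from below by a two-stage stochastic program (SP). Reiman and Wang [15] obtain a multi-stage SP bound for arbitrary deterministic lead times, by minimizing the cost at one time point and ignoring all others. They ask how SP solutions can be turned into good policies for general systems. Reiman and Wang [16] and Reiman et al. [14] construct policies that approach these bounds as lead times, or equivalently demand rates, grow.

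This theory does not survive a positive fixed cost, however small. If the demand rate is $N$, a base-stock policy pays fixed costs at a rate of order $N$. Economic lot sizes reduce this to order $\sqrt N$, which is also the order of the safety stock. Lot sizing, safety stock and allocation therefore all enter the leading term of the optimal cost.

Multi-echelon control with fixed costs goes back to Clark and Scarf [5], and the optimal policy is unknown even for two stages. Chen and Zheng [3] give lower bounds, and Chen [2] solves serial and assembly systems with prescribed, nested batch sizes. Hu and Yang [10] and Zhu et al. [21] give policies for serial and distribution systems that become optimal under certain scalings of the cost parameters. Hu proves a factor $\sqrt2$ for two-stage serial systems [8] and, under cost conditions, a factor $5/2$ for one-warehouse multi-retailer systems [9]. Plambeck [12] obtains asymptotic optimality for an ATO model with fixed transport costs and expediting, in which components can be controlled separately. For deterministic demand, Roundy [18] and Federgruen et al. [7] come within about 2% of the optimum. We know of no earlier policy that is asymptotically optimal for general ATO systems with backlogging and fixed costs when only the demand rate grows.

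We construct such a policy, for ATO systems and for all acyclic networks of Section 2. Its basis is an SP in which the decision at each stage is a whole schedule of orders over a short window. The schedule of a part with a short lead time may depend on demand observed after the slower parts were scheduled. We prove that the optimal cost is $V\sqrt N+o(\sqrt N)$, where $V$ is a limit of Gaussian SPs, and that the policy attains this cost. For *balanced* systems, defined below, the excess cost is $O(N^{1/3})$. Unlike the guarantees in [8,9], these results are asymptotic, and we make no claim that the SP can be solved efficiently.

The separation of fast deterministic cycles from slow random fluctuations is familiar in heavy-traffic analysis; see Reiman et al. [13]. The difficulty here is that the SP is not convex. The argument of [14] tracks a Lipschitz continuous SP solution, whereas optimal schedules can jump when demand changes slightly. We show instead that any solution can be given standard initial and terminal states at a cost that does not grow with the window. Solutions for different windows can then be superposed, and no continuity is needed.

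Section 2 describes the model, and Section 3 develops the SP and the lower bound. Section 4 gives the policy, the main theorem and two examples.

## 2. The model

There are $n$ items. Items $1,\dots,m$ are *products* and the others are *components*. One unit of item $l$ consumes $a_{lj}\ge0$ units of item $j$. The resulting directed graph is acyclic, no product is consumed, and every component is consumed by some item. An order for item $j$ removes its inputs from stock at once and is delivered after a lead time $\ell_j\ge0$. Items without inputs come from ample outside suppliers. The same good at two locations counts as two items.

In system $N\ge1$, cumulative product demand is $D(t)=\mathcal D(Nt)$, with $D(t)=0$ for $t\le0$. Here $\mathcal D$ is a compound Poisson process with jumps in $\mathbb R^m_+$, and $\mathcal D(1)$ has mean $\lambda$, with all $\lambda_i>0$, and finite covariance matrix $\Sigma$. We write
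$$\varepsilon=N^{-1/2},\qquad \hat D(t,t')=\varepsilon\,[D(t')-D(t)-N\lambda(t'-t)].$$
For $0\le t\le t'$, the vector $\hat D(t,t')$ has mean zero and covariance $(t'-t)\Sigma$.

The system starts empty. A policy $\pi$ specifies cumulative orders $U_j(t)$, which are nondecreasing right-continuous step functions that vanish for $t<0$. The vector $U(t)$ may depend on the demand up to time $t$ and on an independent random seed. The inventory levels are
$$I_i(t)=U_i(t-\ell_i)-D_i(t)\quad(i\le m),\qquad I_j(t)=U_j(t-\ell_j)-\sum_l a_{lj}U_l(t)\quad(j>m).\tag{1}$$
Feasibility requires $I_j(t)\ge0$ for components. A negative product inventory is a backlog.

Costs accrue at rate $f_j(I_j(t))$, where $f_j(v)=h_jv$ for components and $f_i(v)=h_iv^++b_iv^-$ for products. All $h_j$ and $b_i$ are positive, and we put $c_i=h_i+b_i$. We assume that the echelon holding rates are nonnegative:
$$e_l=h_l-\sum_j a_{lj}h_j\ge0.$$
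Ordering a set $S$ of items at the same moment costs $\kappa(S)$, where $\kappa$ is monotone and subadditive and $\kappa(\emptyset)=0$. If $S_t$ is the set ordered at time $t$, the cost of $\pi$ is
$$\mathcal C^\pi=\limsup_{\Theta\to\infty}\frac1\Theta\,\mathbf E\Big[\int_0^\Theta\sum_j f_j(I_j(t))\,dt+\sum_{t\le\Theta}\kappa(S_t)\Big].$$
Let $\mathcal C^*_N$ be its infimum over feasible policies.

An ATO system is the case in which components have no inputs, while products have $\ell_i=e_i=0$ and do not affect $\kappa$. Then $U_i$ counts the kits of components set aside for product $i$, and $\min(U_i,D_i)$ is the demand served. A reserved kit costs as much to hold as its components. We therefore obtain the model of [15], with fixed costs added.

We call a system **balanced** if there are numbers $r_1,\dots,r_n$ such that
$$r_j+\ell_j=r_l\ \text{ whenever }a_{lj}>0,\qquad \kappa(S)=\sum_r\kappa(\{j\in S:r_j=r\})\ \text{ for all }S.\tag{2}$$
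An ATO system is balanced, with $r_j=-\ell_j$, if fixed costs are shared only among components with equal lead times. A network whose undirected graph is a forest is balanced if $\kappa$ is additive. This covers serial, assembly and distribution systems.

A *route* $\omega$ from $j$ is a sequence $j=j_0,\dots,j_k$, with $k\ge0$, in which each item is consumed by the next. Let $j(\omega)=j_k$ and $\ell(\omega)=\ell_{j_0}+\dots+\ell_{j_k}$, and let $a(\omega)$ be the product of the usage coefficients along $\omega$. Let $\Omega_j$ be the set of routes from $j$, let $\Omega_j^*$ consist of those ending at a product, and let $L$ be the largest value of $\ell(\omega)$. Iterating (1) gives
$$U_j(t)=\sum_{\omega\in\Omega^*_j}a(\omega)D_{j(\omega)}(t+\ell(\omega))+\sum_{\omega\in\Omega_j}a(\omega)I_{j(\omega)}(t+\ell(\omega)).\tag{3}$$
The mean flow rate of item $j$ is $N\mu_j$, where $\mu_j=\sum_{\omega\in\Omega_j^*}a(\omega)\lambda_{j(\omega)}$.

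## 3. Stochastic program and lower bound

The SP is built on a finite set $F$ of time offsets. We treat two settings together.

* *Balanced setting.* Take $F=\{0\}$ and $r$ from (2). In the bounds below, read $1/R$ as zero.
* *General setting.* Take $r=0$. Let $\beta_1,\dots,\beta_\nu$ be a basis of the additive group generated by the lead times. For an integer $R\ge1$, take $F=\{\sum_k n_k\beta_k: n_k\in\{0,\dots,R-1\}\}$.

A system with no positive lead time is balanced, so we may assume $\nu\ge1$. The letter $C$ denotes positive constants that depend only on the model data and the choice of $r$ and $\beta$. Constants $C_F$ may also depend on $F$. Neither depends on $N$ or on the window parameters $M$ and $\delta$ introduced below.

A *node* $p=(j,g)$ represents the orders for item $j$ in a window that starts at time $g$. The *product nodes* are $(i,r_i+g)$ for $i\le m$ and $g\in F$. Let $\mathcal P$ be the smallest set of nodes that contains these and is closed upstream: if $q=(l,g)\in\mathcal P$ and $a_{lj}>0$, then $p=(j,g-\ell_j)\in\mathcal P$. In that case we call $q$ a *consumer* of $p$ and put $a_{qp}=a_{lj}$. Otherwise $a_{qp}=0$.

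Nodes inherit the costs of their items. Put $\mu_p=\lambda_i$ for a node of product $i$, and $\mu_p=\sum_{q\in\mathcal P}a_{qp}\mu_q$ for a component node. In the balanced setting $\mathcal P=\{(j,r_j)\}$, so nodes are simply items.

Let $t_0<\dots<t_K$ list the offsets $g$ of all nodes, together with $g+\ell_i$ and $g+\ell_i-L$ for the product nodes $(i,g)$. A node with offset $t_k$ belongs to *stage* $k$. Let $X^1,\dots,X^K$ be independent, with $X^k$ distributed as $\hat D(0,t_k-t_{k-1})$. For a product node $p=(i,g)$, let $x_p$ be the sum of the $X^k_i$ over the intervals $(t_{k-1},t_k]$ contained in $(g+\ell_i-L,\,g+\ell_i]$.

Within a window we measure quantities in units of $\sqrt N$ and time in units of $\varepsilon$. The window has $M$ periods of length $\delta$, where $M$ and $1/\delta$ are positive integers. Put
$$T=M\delta,\qquad w=\varepsilon T,\qquad \mathcal S=\{0,\delta,\dots,T-\delta\},$$
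so that $w$ is the length of the window in real time.

A **plan** consists of real random variables $y_p(s)$, for $p\in\mathcal P$ and $s\in\mathcal S$, with three properties:

1. $y_p(s)$ is nondecreasing in $s$;
2. $y_p(s)\ge\sum_q a_{qp}y_q(s)$ for every component node $p$;
3. for $p$ in stage $k$, the whole schedule $y_p(\cdot)$ is a Borel function of $X^1,\dots,X^k$.

Its inventory cost rate is
$$\varphi(y,s)=\sum_{p\text{ component}}h_p\Big(y_p(s)-\sum_q a_{qp}y_q(s)\Big)+\sum_{p\text{ product}}f_p\big(y_p(s)-x_p-\mu_ps\big).\tag{4}$$
Its total cost is
$$J(y)=\mathbf E\Big[\delta\sum_{s\in\mathcal S}\varphi(y,s)+\sum_{s\in\mathcal S\setminus\{0\}}\sum_g\kappa\big(\{j:y_{(j,g)}(s)>y_{(j,g)}(s-\delta)\}\big)\Big].$$
The $(K+1)$-stage stochastic program is
$$\Phi_N=\frac{1}{T|F|}\inf_y J(y).\tag{5}$$
We write $\Phi_\infty$ for its value when each $X^k$ is Gaussian with mean zero and covariance $(t_k-t_{k-1})\Sigma$. The plan $y_p(s)=\mu_p\lfloor s\rfloor$ shows that $0\le\Phi_N\le C$, because $|\mathcal P|\le C|F|$.

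Side information that reveals nothing about future demand does not change the value.

**Lemma 1.** *Let $W^0,\dots,W^K$ be independent random elements of standard Borel spaces, with $X^k$ a function of $W^k$ for $k\ge1$. Allowing the stage $k$ schedules to depend on $W^0,\dots,W^k$ does not lower (5).*

**Proof.** By the transfer theorem [11, Theorem 6.10], we can realize each $W^k$ as a function of $X^k$ and an independent uniform variable $\vartheta_k$, and $W^0$ as a function of $\vartheta_0$. Fixing the $\vartheta_k$ almost surely gives a plan. By Fubini's theorem, the original cost is an average of the costs of these plans. $\square$

**Theorem 2.** *For all $N$, $M$ and $\delta$, every feasible policy satisfies*
$$\frac{\mathcal C^\pi}{\sqrt N}\ \ge\ \Phi_N-C\Big(\sqrt w+\frac1R\Big).\tag{6}$$

**Remark.** For a balanced ATO system and $M=1$, the number $\sqrt N\,\Phi_N$ is the bound of [15], in the equivalent form of [14, Theorem 2]. Letting $\delta\to0$ in (6) recovers that bound for our demand model. A single time point cannot see fixed costs. A window with $1\ll T\ll\sqrt N$ spans many economic order cycles, yet the demand arriving inside it is nearly deterministic. As in [15], the state at the start of the window is free.

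**Proof.** Assume $\mathcal C^\pi<\infty$. Define the forecasts
$$P(t)=D(t-L)+N\lambda L,\qquad \rho_j(t)=\sum_{\omega\in\Omega^*_j}a(\omega)P_{j(\omega)}(t+\ell(\omega)).$$
The value $\rho_j(t)$ is known at time $t$. Fix $t$ large enough that all times used below are positive. For every item $j$ and offset $g$, put
$$\hat y_{(j,g)}(s)=\varepsilon\,[U_j(t+g+\varepsilon s)-\rho_j(t+g)].$$
This schedule is nondecreasing and is known at time $t+w+g$. We place the time origin of the SP at $t+w$, so that $X^k=\hat D(t+w+t_{k-1},t+w+t_k)$. The schedules then have the form allowed by Lemma 1: $W^k$ is the demand path on the $k$th interval, and $W^0$ contains the seed and the earlier demand.

Write $t'=t+g+\ell_j$. For a component, (1) gives
$$\hat y_{(j,g)}(s)-\sum_l a_{lj}\hat y_{(l,g+\ell_j)}(s)=\varepsilon I_j(t'+\varepsilon s)\ge0.\tag{7}$$
For a product node $p=(j,g)$,
$$\hat y_p(s)-x_p-\mu_ps=\varepsilon I_j(t'+\varepsilon s)+\hat D_j(t'-L,t'-L+w)-\hat D_j(t'+\varepsilon s,t'+w).\tag{8}$$
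The last two terms have expected absolute value at most $C\sqrt w$.

Let $\mathcal J_g$ be the set of items that have a node at offset $g$. By subadditivity, the fixed cost of $\hat y$ at offset $g$ is at most
$$\sum_{t+g<\tau\le t+g+w}\kappa(S_\tau\cap\mathcal J_g).\tag{9}$$

*Balanced setting.* By (7) and Lemma 1, $T\Phi_N\le J(\hat y)$. We average this inequality over $t$ in a long interval. Each item has exactly one node, and $\sum_g\kappa(S_\tau\cap\mathcal J_g)=\kappa(S_\tau)$ by (2). Hence (7)–(9) count each cost of the policy with weight at most $w$. This gives
$$T\Phi_N\le w\,\mathcal C^\pi+CT\sqrt w,$$
which is (6).

*General setting.* Some nodes now also supply nodes outside $\mathcal P$, and their schedules must be replaced. Call $(j,g)\in\mathcal P$ *shared* if $g+\ell(\omega)-\ell_{j(\omega)}\notin F$ for some $\omega\in\Omega_j^*$. If $p=(j,g)$ is not shared, then $\mu_p=\mu_j$, and all nodes $(l,g+\ell_j)$ with $a_{lj}>0$ lie in $\mathcal P$ and are not shared.

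Let $Z$ consist of the shared nodes and all nodes of $\mathcal P$ downstream of them. Let $F^+$ be the set of offsets of nodes. In the coordinates given by $\beta$, every point of $F^+$ is within a bounded distance of the box $F$. The offsets of nodes in $Z$ are also within a bounded distance of its complement. Thus
$$|F^+|\le(1+C/R)|F|,\qquad |Z|\le C|F|/R.\tag{10}$$

Put $y_p=\hat y_p$ for $p\notin Z$. For $p\in Z$, put
$$y_p(s)=\mu_p\min_{(j,g)}\frac{\hat y_{(j,g)}(\lfloor s\rfloor)}{\mu_j},$$
where the minimum is over $p$ and the nodes upstream of it. These schedules are nondecreasing and use no later information.

We check property 2. If $p\in Z$, its consumers lie in $Z$ and take their minima over larger sets, so they consume at most $y_p$. If $p\notin Z$, its consumers $q$ are not shared. Hence $y_q\le\hat y_q$, and (7) applies. Lemma 1 now gives $T|F|\Phi_N\le J(y)$.

The replacement changes at most $C|Z|$ terms of (4). Each changed term is bounded by a constant times a sum of boundedly many quantities of the forms $1$, $|x_p|$ and $|\hat y_{(j,g)}(s')-\mu_js'|$, where $s'\in\{s,\lfloor s\rfloor\}$. By (3),
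$$\begin{aligned}\hat y_{(j,g)}(s')-\mu_js'={}&\sum_{\omega\in\Omega_j^*}a(\omega)\hat D_{j(\omega)}\big(t+g+\ell(\omega)-L,\ t+g+\ell(\omega)+\varepsilon s'\big)\\&+\varepsilon\sum_{\omega\in\Omega_j}a(\omega)I_{j(\omega)}\big(t+g+\ell(\omega)+\varepsilon s'\big).\end{aligned}$$
After averaging over $t$, each changed term therefore has expectation at most $C(1+\sqrt w+\varepsilon\mathcal C^\pi)$. In addition, each node in $Z$ orders at most $T$ times.

The remaining costs are bounded by (7)–(9), which count each cost of the policy with weight at most $w|F^+|$. Dividing by $T|F|$ and using (10), we obtain
$$\Phi_N\le(1+C/R)\,\varepsilon\mathcal C^\pi+C\sqrt w+C/R.$$
If $\varepsilon\mathcal C^\pi\ge\Phi_N$, there is nothing to prove. Otherwise $\varepsilon\mathcal C^\pi\le C$, and (6) follows. $\square$

## 4. A policy that reaches the lower bound asymptotically

A plan may start with a deep backlog and end with a large surplus. Running such plans one after another would require undoing orders and allocations. The next lemma removes this obstacle at a cost that is independent of the length of the window.

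**Lemma 3** (*Anchoring Lemma*). *For every plan $y$ there is a plan $\bar y$ such that $0\le\bar y_p(s)\le\mu_pT$ for all $p$ and $s$, and*
$$J(\bar y)\le J(y)+C_F.$$

**Proof.** Each stage will follow a simple default schedule until it can join $y$. We choose the joining times as in Riesz's rising sun lemma, so that the discarded part of $y$ pays for the wait.

Assume $J(y)<\infty$. In this proof, $\int_u^v$ means $\delta$ times the sum over $\mathcal S\cap[u,v)$. Define
$$d_k(s)=\max\{|y_p(s)/\mu_p-s|:\ p\text{ in a stage}\le k\},\qquad \xi_k=1+|X^1|+\dots+|X^k|,$$
where an empty maximum is zero. Every plan satisfies
$$\varphi(y,s)\le C_F\big(d_K(s)+\xi_K\big),\qquad d_K(s)\le C_F\big(\varphi(y,s)+\xi_K\big).\tag{11}$$
To see this, write the stock at a component node as $(y_p-\mu_ps)-\sum_qa_{qp}(y_q-\mu_qs)$. The first inequality is then immediate. The second follows by induction upstream from the products, since all cost rates are positive.

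*Step 1: joining times.* Let $\theta_k=\Gamma^{k+1}\xi_k$, where $\Gamma\ge1$ will be chosen later. Until then, no constant depends on $\Gamma$. Put $v_{-1}=0$. For $k=0,\dots,K$, let $u_k$ be the first maximizer of
$$\int_{v_{k-1}}^u(d_k-\theta_k)\qquad\text{over }u\in\{v_{k-1},v_{k-1}+\delta,\dots,T\}.$$
Set $v_k=\min(T,u_k+2\lceil\theta_k\rceil)$ and $n_k=u_k-v_{k-1}$. These quantities are functions of $X^1,\dots,X^k$, and $v_k-u_k\le4\theta_k$. Maximality gives
$$\int_{v_{k-1}}^{u_k}d_k\ge\theta_kn_k,\qquad \int_{u_k}^{s}d_k\le\theta_k(s-u_k)\quad\text{for grid points }s\in[u_k,T].\tag{12}$$

Suppose $v_k<T$ and $p$ is in stage $k$. By monotonicity, $y_p(v_k)$ is at least the average of $y_p$ over the grid points of $[u_k,v_k]$. The second part of (12), with $s=v_k+\delta$, then yields
$$y_p(v_k)/\mu_p\ge(u_k+v_k)/2-\theta_k\ge u_k.\tag{13}$$

*Step 2: a nonnegative plan.* Working through the stages in order, define
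$$\gamma_k(s)=\Big\lfloor\min\Big\{s,\ u_k,\ \min_{q\text{ in a stage}<k}y'_q(s)/\mu_q\Big\}\Big\rfloor .$$
For $p$ in stage $k$, put
$$y'_p(s)=\begin{cases}\mu_p\gamma_k(s),&s<v_k,\\ y_p(s),&s\ge v_k.\end{cases}$$
By induction and (13), each $y'_p$ is nonnegative and nondecreasing. Property 3 holds by construction.

For property 2, note that all consumers of a component node $p$ have the same offset. They therefore lie in one stage $k$, which is no earlier than that of $p$. If $s\ge v_k$, neither $p$ nor its consumers are changed. If $s<v_k$, the consumers use $\mu_p\gamma_k(s)\le y_p'(s)$. Thus $y'$ is a plan.

*Step 3: its cost.* Let $v_{k-1}\le s<v_k$. Nodes in stages before $k$ are unchanged at $s$. For all other nodes, induction over the stages gives
$$\lfloor\min\{u_k,\ s-d_{k-1}(s)\}\rfloor\le y_p'(s)/\mu_p\le s.$$
Hence every node satisfies
$$|y_p'(s)/\mu_p-s|\le1+d_{k-1}(s)+(s-u_k)^+.$$
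For $k\ge1$, (12) gives
$$\int_{v_{k-1}}^{v_k}d_{k-1}\le\theta_{k-1}(v_k-u_{k-1})\le\frac{\theta_k}{\Gamma}(n_k+8\theta_k),$$
and for $k=0$ the integral is zero. By (11),
$$\int_{v_{k-1}}^{v_k}\varphi(y',\cdot)\le C_F\Big[\Big(\frac{\theta_k}\Gamma+\xi_K\Big)n_k+\theta_K^2\Big].\tag{14}$$

The function $\gamma_k$ takes integer values in $[0,u_k]$, so stage $k$ has at most $u_k+1$ new ordering times. The added fixed costs are thus at most $C_F\sum_k(n_k+\theta_k)$. We absorb them in the right side of (14).

For the original plan, (11) and the first part of (12) give
$$\int_{v_{k-1}}^{v_k}\varphi(y,\cdot)\ge\int_{v_{k-1}}^{u_k}\varphi(y,\cdot)\ge\Big(\frac{\theta_k}{C_F}-\xi_K\Big)n_k.\tag{15}$$
Since $n_k$ is independent of $X^{k+1},\dots,X^K$,
$$\mathbf E[\xi_Kn_k]\le C_F\mathbf E[\xi_kn_k]\le\frac{C_F}\Gamma\mathbf E[\theta_kn_k].$$
The two plans agree from $v_K$ onward. Subtracting (15) from (14) and summing over $k$ gives
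$$J(y')-J(y)\le\Big(\frac{C_F}\Gamma-\frac1{C_F}\Big)\sum_k\mathbf E[\theta_kn_k]+C_F\mathbf E[\theta_K^2].$$
Choose $\Gamma$ so that the first coefficient is nonpositive. The covariances of the $X^k$ do not depend on $N$, so $\mathbf E[\theta_K^2]\le C_F$. Hence $J(y')\le J(y)+C_F$.

*Step 4: the upper anchor.* Put $\bar y_p=\min(y_p',\mu_pT)$. Property 2 is preserved by coordinatewise minima, and no new orders are created. In terms of echelon costs, (4) reads
$$\varphi(y,s)=\sum_pe_py_p(s)+\sum_{p\text{ product}}\big[c_p(x_p+\mu_ps-y_p(s))^+-h_p(x_p+\mu_ps)\big].\tag{16}$$
Since $e_p\ge0$, the cost rises by at most
$$\sum_{p\text{ product}}c_p\,\mathbf E\int_0^T\big(x_p-\mu_p(T-s)\big)^+\le\sum_{p\text{ product}}\frac{c_p\mathbf E[x_p^2]}{2\mu_p}\le C_F.\qquad\square$$

From now on we assume $T\ge1$, so that $\varepsilon\le w$. We will repeat an anchored plan periodically, and the windows of the repetitions must nearly fill the time axis. Call $\Pi>0$ a *packing period* if the points $g+z\Pi$, for $g\in F$ and $z\in\mathbb Z$, are distinct and consecutive points are between $w$ and $w+\varepsilon$ apart.

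**Lemma 4.** *In the balanced setting, $\Pi=w$ is a packing period. In the general setting, with $R$ and $T$ fixed, a packing period exists for all sufficiently large $N$.*

**Proof.** The first claim is clear. For the second, let $H=R^\nu$ and $\eta=1/(6\nu R(T+1))$. The $\beta_k$ are rationally independent. By Kronecker's theorem, the flow $\theta\mapsto\theta\beta$ on $(\mathbb R/H\mathbb Z)^\nu$ is minimal, so it visits each nonempty open set with bounded gaps. Every sufficiently long interval therefore contains a $\theta$ with
$$\operatorname{dist}(\theta\beta_k,\ R^{k-1}+H\mathbb Z)\le\eta,\qquad 1\le k\le\nu.$$
The condition $1/\theta\in[w+\varepsilon/3,\,w+2\varepsilon/3]$ defines an interval of length at least $\sqrt N/(3(T+1)^2)$. For large $N$ we can take $\theta$ in that interval.

Put $\Pi=H/\theta$. The numbers $\sum_kn_kR^{k-1}$ represent each residue modulo $H$ once. Hence the points $\theta(g+z\Pi)$ correspond bijectively to the integers, each lying within $\nu R\eta$ of its integer. Consecutive gaps between the points $g+z\Pi$ thus differ from $1/\theta$ by at most $2\nu R\eta/\theta\le\varepsilon/3$. $\square$

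Given a plan $y$ and a packing period $\Pi$, we define the **campaign policy** as follows. Let $\bar y$ be the plan of Lemma 3. Campaign $z$ evaluates $\bar y$ at the observed demands $X^k=\hat D(z\Pi+t_{k-1},z\Pi+t_k)$.

Each node of the campaign is assigned a total quantity. For a product node $p=(i,r_i+g)$, let $w_p\in[w,w+\varepsilon]$ be the distance from $g+z\Pi$ to the next packing point, and put
$$\tau_p=z\Pi+r_i+g+\ell_i,\qquad Q_p=D_i(\tau_p+w_p-L-2w)-D_i(\tau_p-L-2w).$$
For a component node, put $Q_p=\sum_qa_{qp}Q_q$. A product quantity $Q_p$ is known by time $\tau_p-L$, and no window upstream of $p$ opens before then.

At time $z\Pi+g+t$, the cumulative amount of item $j$ ordered for node $p=(j,g)$ is
$$O_p(t)=\begin{cases}0,&t<0,\\ \min\{\sqrt N\,\bar y_p(s),\,Q_p\},&\varepsilon s\le t<\varepsilon(s+\delta),\ s\in\mathcal S,\\ Q_p,&t\ge w.\end{cases}\tag{17}$$
The policy adds up these orders over all nodes and all campaigns with $z\Pi+t_0\ge0$.

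It also makes one start-up order for each product $i$, with the inputs ordered to arrive exactly when needed. Its size is $N\lambda_i(L+2w)$ plus the quantities $Q_p$ of that product in the omitted campaigns. Only finitely many of these can be nonzero, so the order can be scheduled at a fixed finite time.

**Theorem 5.** *For $T\ge1$ and any packing period, the campaign policy $\pi$ built from a plan $y$ is feasible, and*
$$\frac{\mathcal C^\pi}{\sqrt N}\le\frac{J(y)}{T|F|}+\frac{C_F}T+C(\delta+\sqrt w).\tag{18}$$

**Proof.** Each $O_p$ is nondecreasing because $\bar y\ge0$, and it is known when its window opens. By (1), the stock of a component is a sum of time shifts of the functions $O_p-\sum_qa_{qp}O_q$ over its nodes and over campaigns. Each such function vanishes outside $[0,w)$. It is nonnegative because minima preserve property 2. The policy is therefore feasible.

We next bound the cost of one campaign after the start-up period. For a product node, $\varepsilon Q_p$ has mean in $[\mu_pT,\mu_p(T+1)]$ and variance at most $Cw$. Passing upstream, we get
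$$\mathbf E(\mu_pT-\varepsilon Q_p)^+\le C\sqrt w\qquad\text{for every node }p.$$
Since $\bar y_p\le\mu_pT$, the truncation in (17) changes $\bar y_p(s)$ by at most $C\sqrt w$ in expectation.

For each product $i$, the intervals $[\tau_p,\tau_p+w_p)$ partition the time axis. The deliveries for earlier intervals, together with the start-up order, add up to $D_i(\tau_p-L-2w)+N\lambda_i(L+2w)$. Hence, for $0\le\varepsilon s'<w_p$,
$$\varepsilon I_i(\tau_p+\varepsilon s')=\varepsilon O_p(\varepsilon s')-\mu_ps'-\hat D_i(\tau_p-L-2w,\ \tau_p+\varepsilon s').$$
Here $x_p=\hat D_i(\tau_p-L,\tau_p)$. If $s\le s'<s+\delta$ with $s\in\mathcal S$, the right side differs from $\bar y_p(s)-x_p-\mu_ps$ by at most $C(\delta+\sqrt w)$ in expected absolute value. If $s'\ge T$, then $s'\le T+1$, and its expected absolute value is at most $C(1+\sqrt w)$.

The orders in (17) occur at the ordering times of $\bar y$ or at the two ends of a window. Monotonicity and subadditivity of $\kappa$ let us charge fixed costs separately to each campaign and offset.

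A scaled cost rate $\varphi$ lasting one period costs $\sqrt N\varphi\cdot\varepsilon\delta=\delta\varphi$. The expected cost of a campaign is therefore at most
$$J(\bar y)+C|F|\big(1+T(\delta+\sqrt w)\big).$$
One campaign starts every $\Pi\ge|F|\varepsilon T$ time units. Dividing by $\Pi$ and applying Lemma 3 proves (18). $\square$

The two bounds combine to give the main result.

**Theorem 6.** *For every system of Section 2, the following hold.*

1. *The limit $V=\lim_{N\to\infty}\mathcal C^*_N/\sqrt N$ exists, is finite, and depends on the demand only through $\lambda$ and $\Sigma$. For every $F$ as in Section 3 and every window with $T\ge1$,*
$$-\frac CR\le V-\Phi_\infty\le\frac{C_F}T+C\delta.\tag{19}$$
2. *There are campaign policies $\pi_N$ with $\mathcal C^{\pi_N}=\mathcal C^*_N+o(\sqrt N)$. Unless all lead times and all fixed costs vanish, $V>0$, and hence $\mathcal C^{\pi_N}/\mathcal C^*_N\to1$.*
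3. *Suppose the system is balanced. Take $T=1/\delta=\lceil N^{1/6}\rceil$ and any plan whose cost $J$ is within $1$ of the infimum. Its campaign policy satisfies*
$$\mathcal C^{\pi_N}-\mathcal C^*_N\le CN^{1/3}\qquad\text{for all }N\ge1.$$

*If demands and usage coefficients are integers, the same conclusions hold with integer orders, after rounding cumulative orders down.*

**Proof.** Fix $F$, $M$ and $\delta$. By the central limit theorem and the bounded second moments, each $X^k$ can be coupled with its Gaussian limit so that their expected distance tends to zero. Take these couplings independently over $k$, and let $W^k$ be the $k$th coupled pair. Properties 1 and 2 do not involve demand, and (4) is Lipschitz in $x$. Lemma 1, applied in both directions, gives $\Phi_N\to\Phi_\infty$.

Theorem 2, Lemma 4 and Theorem 5 now give
$$\Phi_\infty-\frac CR\le\liminf_N\frac{\mathcal C^*_N}{\sqrt N}\le\limsup_N\frac{\mathcal C^*_N}{\sqrt N}\le\Phi_\infty+\frac{C_F}T+C\delta.$$
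Choosing first $R$ and then $T$ and $1/\delta$ large makes the two ends arbitrarily close. This proves part 1.

For a plan whose cost $J$ is within $1$ of the infimum, (6) and (18) give
$$\frac{\mathcal C^\pi-\mathcal C^*_N}{\sqrt N}\le\frac CR+\frac{C_F}T+C\delta+C\sqrt T\,N^{-1/4}.\tag{20}$$
For each integer $k$, fix parameters that make the first three terms sum to at most $1/k$. For all $N$ beyond some $N_k$, a packing period exists and the last term is at most $1/k$. Taking $N_k$ increasing to infinity and using the $k$th parameters for $N_k\le N<N_{k+1}$ proves the first claim of part 2. In the balanced setting the term $C/R$ is absent and $F$ is fixed, so (20) also proves part 3.

It remains to show $V>0$. Suppose $\ell_j>0$. The first sum in (3) contains a term $\alpha'(D(t+\ell_j)-D(t))$ with $\alpha\ge0$ and $\alpha\ne0$. This term is independent of the pair formed by $U_j(t)$ and the rest of that sum. Its variance is $N\ell_j\alpha'\Sigma\alpha$, which is positive because demand jumps are nonnegative and all $\lambda_i>0$. By the central limit theorem, the second sum in (3) has expected absolute value at least $\sqrt N/C$ for large $N$, under any policy. Hence $V>0$.

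Suppose instead that all lead times vanish and $\kappa\not\equiv0$. Then the system is balanced, $x=0$, and $\kappa(\{j\})>0$ for some $j$. Take $M=2$ and $\delta=1$. A plan either orders $j$ or has $d_K(s)\ge1/2$ at one of the two grid points. Since $x=0$, the argument for (11) gives $d_K\le C\varphi$. Thus $V\ge\Phi_\infty>0$.

Finally, with integer data, $\sum_la_{lj}\lfloor U_l(t)\rfloor$ is an integer no larger than $U_j(t-\ell_j)$. So $\lfloor U\rfloor$ is feasible. It places no new orders, and it changes each inventory level by a bounded amount. $\square$

We now examine the limit in two classes of systems.

**Example 1** (*ATO Systems with One Supplier*). Let all components have lead time $L>0$, and let every component order cost $\kappa_0>0$ regardless of its contents. The bill of materials $A=(a_{ij})$ is arbitrary. Let $h$ be the vector of component holding rates, let $c=b+Ah$, and let $x$ be Gaussian with mean zero and covariance $L\Sigma$. For $u>0$, define the convex two-stage program
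$$\Psi(u)=\inf_y\ \mathbf E\inf_{z:\,A'z\le y}\int_0^u\big[h'(y-A'\lambda s)+c'(x+\lambda s-z)^+\big]\,ds,$$
where $y$ and $z$ are real vectors.

**Proposition 7.** *For these systems, $V=\inf_{u>0}\,(\kappa_0+\Psi(u))/u$.*

**Proof.** In the Gaussian SP the component schedule is deterministic, and its orders cut the window into cycles. Within a cycle, replace each product schedule by its last value in that cycle. This respects the component supply and, by (16), does not raise the cost.

The cost rate is invariant under the shift $(y,z,s)\mapsto(y+A'\lambda v,\,z+\lambda v,\,s+v)$. A cycle of length $u$ therefore has inventory cost at least $\Psi(u)-C\delta u$. Every cycle except the first also pays $\kappa_0$. Hence
$$\Phi_\infty\ge\inf_u\frac{\kappa_0+\Psi(u)}u-\frac{\kappa_0}T-C\delta.$$

Conversely, take a nearly optimal $y$ and a measurable, nearly optimal $z(x)$ for $\Psi(u)$. Use the plan with component schedule $y+A'\lambda u\lfloor s/u\rfloor$ and product schedule $z(x)+\lambda u\lfloor s/u\rfloor$. As $\delta\to0$ and then $T\to\infty$, its average cost comes arbitrarily close to $(\kappa_0+\Psi(u))/u$. Both directions now follow from (19). $\square$

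Equally spaced deliveries thus suffice in the limiting program, with a quota $z_i$ for each product in each cycle. Suppose there is one component and each product uses one unit of it. The first-order condition for $z$ says that $c_i$ times the length of time for which product $i$ is short is the same for all $i$. In the limiting program every product therefore shares in a shortage. Without fixed costs, the whole shortage can be assigned to a product with the smallest $c_i$.

**Example 2** (*Joint Replenishment*). Let there be no components, let the product lead times be arbitrary, and let $\kappa(S)=\kappa_0+\sum_{i\in S}\kappa_i$ for nonempty $S$, with $\kappa_0>0$ and $\kappa_i\ge0$. The system is balanced with $r=0$. We consider periodic policies of the kind studied by Atkins and Iyogun [1], which raise each product's inventory position to a fixed level at fixed intervals. The proof below combines Theorem 6 with the sensitivity argument of Zheng [20] and with randomized power-of-two rounding [18,19].

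**Proposition 8.** *There are periodic order-up-to policies $\pi_N$, whose intervals are power-of-two multiples of a common period, such that*
$$\limsup_{N\to\infty}\frac{\mathcal C^{\pi_N}}{\mathcal C^*_N}\le\frac1{\sqrt2\,\ln2}<1.021.$$

**Proof.** Let $G_i(v)=\mathbf Ef_i(v-Z_i)$, where $Z_i$ is Gaussian with mean zero and variance $\Sigma_{ii}\ell_i$. Put
$$\Psi_i(u)=\min_y\int_0^uG_i(y-\lambda_is)\,ds=\int_0^uH_i(v)\,dv,$$
where $H_i$ is the increasing rearrangement of the convex function $s\mapsto G_i(\lambda_is)$. In particular, $\Psi_i$ is convex.

In the Gaussian SP all schedules are chosen at the same stage. Condition on the information at that stage. Suppose product $i$ is ordered $n_i-1$ times, and there are $n_0-1$ ordering times in all, so that $n_i\le n_0$. By convexity, the inventory cost of product $i$ is at least $n_i\Psi_i(T/n_i)-C\delta T$. Letting $T\to\infty$ and $\delta\to0$ in (19) gives
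$$V\ge\min_{0<u_0\le u_i}\Big\{\frac{\kappa_0}{u_0}+\sum_i\frac{\kappa_i+\Psi_i(u_i)}{u_i}\Big\}.\tag{21}$$

We have $G_i\ge f_i$, and the slopes of $G_i$ lie in $[-b_i,h_i]$. With $\zeta_i=\lambda_ih_ib_i/(h_i+b_i)$, it follows that $H_i(v)\ge\zeta_iv$ and that $H_i$ is $\zeta_i$-Lipschitz. Hence $H_i(v)/v$ is nonincreasing. Integrating between $u$ and $\alpha u$ gives, for all $\alpha>0$,
$$\frac{\Psi_i(\alpha u)}{\alpha u}\le\frac{\Psi_i(u)}{\alpha u}+\frac{\alpha-\alpha^{-1}}2H_i(u).\tag{22}$$

Take a minimizer of (21). Round each of its coordinates, on the logarithmic scale, to the nearest point of $2^{\mathbb Z+\vartheta}$, where $\vartheta$ is uniform on $[0,1]$. This preserves the order of the coordinates. It multiplies each by a factor $\alpha$ with $\log_2\alpha$ uniform on $[-1/2,1/2]$, so
$$\mathbf E\alpha=\mathbf E\alpha^{-1}=\frac1{\sqrt2\ln2}.$$
By (22), some rounded vector $\bar u$ has objective value at most $V/(\sqrt2\ln2)$.

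Now raise the inventory position of product $i$ to $N\lambda_i\ell_i+\sqrt N\,y_i$ at each multiple of $\varepsilon\bar u_i$, where $y_i$ attains $\Psi_i(\bar u_i)$. By the central limit theorem, the cost of this policy divided by $\sqrt N$ has upper limit at most that objective value. $\square$

Three questions remain open. We have not shown that the exponent $1/3$ is sharp. For unbalanced systems we prove convergence without a rate, because the constant in Lemma 3 grows with the number of stages and Lemma 4 depends on the arithmetic of the lead times. Finally, (19) shows that any fixed accuracy is reached by an SP whose numbers of stages and periods do not depend on $N$, but this program is nonconvex, and efficient methods for it have yet to be developed.

## References

[1] D.R. Atkins, P.O. Iyogun, Periodic versus "can-order" policies for coordinated multi-item inventory systems, Management Science 34 (1988) 791–796.

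[2] F. Chen, Optimal policies for multi-echelon inventory problems with batch ordering, Operations Research 48 (2000) 376–389.

[3] F. Chen, Y.-S. Zheng, Lower bounds for multi-echelon stochastic inventory systems, Management Science 40 (1994) 1426–1443.

[4] A.J. Clark, H. Scarf, Optimal policies for a multi-echelon inventory problem, Management Science 6 (1960) 475–490.

[5] A.J. Clark, H. Scarf, Approximate solutions to a simple multi-echelon inventory problem, in: K.J. Arrow, S. Karlin, H. Scarf (Eds.), Studies in Applied Probability and Management Science, Stanford University Press, 1962.

[6] M.K. Doğru, M.I. Reiman, Q. Wang, A stochastic programming based inventory policy for assemble-to-order systems with application to the W model, Operations Research 58 (2010) 849–864.

[7] A. Federgruen, M. Queyranne, Y.-S. Zheng, Simple power-of-two policies are close to optimal in a general class of production/distribution networks with general joint setup costs, Mathematics of Operations Research 17 (1992) 951–963.

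[8] M. Hu, A tight $\sqrt2$ guarantee for echelon stock $(R,nQ)$ policies in two-stage stochastic serial systems, arXiv:2609.06318, 2026.

[9] M. Hu, A 5/2 guarantee for echelon stock $(s,S)$ policies in one-warehouse multi-retailer systems, arXiv:2611.22468, 2026.

[10] M. Hu, Y. Yang, Modified echelon $(r,Q)$ policies with guaranteed performance bounds for stochastic serial inventory systems, Operations Research 62 (2014) 812–828.

[11] O. Kallenberg, Foundations of Modern Probability, second ed., Springer, New York, 2002.

[12] E.L. Plambeck, Asymptotically optimal control for an assemble-to-order system with capacitated component production and fixed transport costs, Operations Research 56 (2008) 1158–1171.

[13] M.I. Reiman, R. Rubio, L.M. Wein, Heavy traffic analysis of the dynamic stochastic inventory-routing problem, Transportation Science 33 (1999) 361–380.

[14] M.I. Reiman, H. Wan, Q. Wang, Asymptotically optimal inventory control for assemble-to-order systems, Stochastic Systems 13 (2023) 128–180. Theorem numbers refer to arXiv:1809.08271.

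[15] M.I. Reiman, Q. Wang, A stochastic program based lower bound for assemble-to-order inventory systems, Operations Research Letters 40 (2012) 89–95.

[16] M.I. Reiman, Q. Wang, Asymptotically optimal inventory control for assemble-to-order systems with identical lead times, Operations Research 63 (2015) 716–732.

[17] K. Rosling, Optimal inventory policies for assembly systems under random demands, Operations Research 37 (1989) 565–579.

[18] R. Roundy, 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems, Management Science 31 (1985) 1416–1430.

[19] C.-P. Teo, D. Bertsimas, Multistage lot sizing problems via randomized rounding, Operations Research 49 (2001) 599–608.

[20] Y.-S. Zheng, On properties of stochastic inventory systems, Management Science 38 (1992) 87–103.

[21] H. Zhu, Y. Chen, M. Hu, Y. Yang, A simple heuristic policy for stochastic distribution inventory systems with fixed shipment costs, Operations Research 69 (2021) 1651–1659.
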